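# Sketching Every Tail of a Sum over a Probabilistic Data Stream

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An aggregate over a stream of independent uncertain tuples is a random variable. Known sketches approximate its first few moments, or its distribution up to additive error. Neither determines the probability of a rare outcome.

We show that, for SUM and COUNT, one small sketch determines every tail probability to relative error. Suppose that the stream has at most $N$ tuples, with integer values of magnitude at most $M$ and $b$-bit probabilities. We give a deterministic, mergeable, one-pass sketch of $\mathrm{poly}(b,\log N,\log M,1/\epsilon)$ bits that returns $\Pr[\mathrm{SUM}\le\tau]$ and $\Pr[\mathrm{SUM}\ge\tau]$ within a factor $1\pm\epsilon$, for every $\tau$. The threshold is exact, and the probability may be exponentially small in $N$. Updates take time polynomial in the sketch size. Queries use similarly small space, but their time has an extra factor of $NM$. In particular, knapsack solutions can be approximately counted in one pass and polylogarithmic space. We also show that point probabilities, joint tails of SUM and COUNT, and exact-threshold tails of $F_0$ and $F_2$ need linear space.

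**Keywords:** Data Streams, Uncertain Data, Approximate Counting.

## 1. INTRODUCTION

A stream of $N$ tuples, each present independently with a given probability, describes up to $2^N$ *possible worlds*. Cormode and Garofalakis [3] regard the resulting distribution of an aggregate as too large to keep, and sketch its moments instead. For the tuple count $F_1$, they observe that $O(k)$ running sums of cumulants give the first $k$ central moments exactly.

Users of uncertain data often need a different kind of answer, such as the chance that total exposure exceeds a limit. The limit is a specific number, and the difference between a chance of $10^{-6}$ and one of $10^{-12}$ matters. This raises the following question.

> *Is the distribution really too large? Can one small summary give the probability of crossing any threshold, to relative error, however unlikely the crossing is?*

For SUM, there are reasons to expect a negative answer. There are exponentially many scales of probability to cover. The tail can jump by a large factor between adjacent thresholds, so values cannot be rounded. Even when all probabilities are $1/2$, a single query is an instance of #Knapsack. We show that the answer is nevertheless positive.

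**Prior Work.** The first algorithms for probabilistic streams estimate expectations and other low-order moments [3, 11, 12]. Tran *et al.* [20] approximate the distributions of streaming aggregates, with additive error in the probabilities. Sparse covers for sums of independent variables [4, 6] also have additive error. For sums of indicators, they match moments within buckets of similar parameters [4], an idea that we use.

Relative error at an exact threshold has been studied offline, for #Knapsack. Randomized schemes [7, 8] have recently reached near-linear time, in work of Jin, Park and Saha [14] and of Chen, Ma, Mao and Zhang [2]. Deterministic schemes sparsify a dynamic program [9, 10, 13]. These algorithms hold the whole input, or tables of at least linear size. If the input can be reread freely, generating functions solve subset-sum problems in logarithmic space and pseudo-polynomial time [15]. We know of no earlier *one-pass* algorithm for #Knapsack with sublinear space, even a randomized one for a capacity fixed in advance.

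We borrow three tools from this literature. The first is the thinning of cumulative tables [9, 10]. The second is exponential tilting, with the fact that the best Chernoff bound is tight up to a polynomial factor [2, 14]. The third is the division of the items into a part handled by Fourier analysis and a sparse exceptional part, which appears in [2] and is related to the critical index of a halfspace [5]. In [2], this division is found from the whole input, after the capacity is known. Our main task is to maintain, in one pass, a small structure that supplies a suitable division for *every* threshold.

**Our Contributions.** Let $R$ bound the absolute log-odds of the uncertain tuples, and let $L=O(R+\log(NM/\epsilon))$. For $b$-bit probabilities, we can take $R=b$.

• **A Sketch for All Tails of SUM.** The *pTail sketch* is deterministic and mergeable, and has $\mathrm{poly}(L/\epsilon)$ bits. It answers every tail query within a factor $1\pm\epsilon$, in $\mathrm{poly}(L/\epsilon)$ space and $NM\cdot\mathrm{poly}(L/\epsilon)$ time (Theorem 5.4 and Corollary 6.1). It rests on a simple principle: the sketch lowers the resolution at which it stores some values only when those same tuples prove that the distribution is smooth at that resolution, or else are too inactive to need many table entries.

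• **One-Pass #Knapsack and All Moments at Once.** The sketch approximates the number of knapsack solutions for all capacities. For positive values, it also approximates $\mathsf E[\varphi(\mathrm{SUM})]$ for every nonnegative monotone $\varphi$, and hence all raw moments, in space independent of their order (Section 6).

• **Limits.** The first $\Omega(\sqrt{N/\log N})$ cumulants do not determine the tails (Theorem 3.1). For $R\ge\ln(1/\epsilon)$, any sketch needs $\Omega(\min\{N,M,R/\epsilon\})$ bits. Point probabilities, joint tails of SUM and COUNT, and exact-threshold tails of $F_0$ and $F_2$ need $\Omega(N)$ bits when $M\ge4N$ (Theorem 7.1).

Our results concern asymptotic space. The polynomial in our bound has high degree, and we have not implemented the sketch.

## 2. STREAM MODEL AND TAIL QUERIES

A probabilistic stream is a sequence of at most $N$ tuples $\langle t_i,p_i\rangle$. Independent indicators $X_i$, with $\Pr[X_i=1]=p_i$, select a world. We write
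$$S=\sum_i t_iX_i,\qquad T(\tau)=\Pr[S\le\tau].$$
Until Section 6, we assume that $t_i\in[M]=\{1,\dots,M\}$ and $0<p_i<1$, and we consider only the lower tail $T$. Taking all $t_i=1$ gives $F_1$.

Let $\lambda_i=p_i/(1-p_i)$ and $u_i=\ln\lambda_i$. We assume $|u_i|\le R$ for an integer $R\ge1$. The parameters $N$, $M$, $R$ and $0<\epsilon\le1/100$ are known in advance. Set
$$L=\lceil R+\ln(100NM/\epsilon)\rceil .$$
Each $p_i$ is given with $O(L)$ bits.

On arrival, we replace $u_i$ by a multiple of $2^{-2L}$ in $[-R,R]$ that is within $\epsilon/N$ of it. Both $\ln p_i$ and $\ln(1-p_i)$ are 1-Lipschitz in $u_i$, so the probability of every world changes by a factor of at most $e^{\pm\epsilon}$. From now on, all notation refers to the rounded stream. We describe the algorithm in exact arithmetic, and discuss precision at the end of Section 5.

**Tilted Worlds.** For a set $g$ of tuples, let $K_g=\sum_{i\in g}X_i$ and $S_g=\sum_{i\in g}t_iX_i$. For complex $z$, let
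$$Z_g(z)=\mathsf E[e^{-zS_g}]=\Pr[K_g=0]\prod_{i\in g}(1+\lambda_ie^{-zt_i}),$$
and let $Z(z)=\mathsf E[e^{-zS}]$.

For $\theta\ge0$, the *tilted* distribution $P_\theta$ multiplies the probability of each world by $e^{-\theta S}/Z(\theta)$. Under $P_\theta$, the tuples are still independent. Tuple $i$ has odds $y_i=\lambda_ie^{-\theta t_i}$ and probability $q_i=y_i/(1+y_i)$. For every event $\mathcal B$ and every $x$,
$$\Pr[\mathcal B\text{ and }S\le x]\le e^{\theta x}Z(\theta)\,P_\theta[\mathcal B].\tag{1}$$

EXAMPLE 2.1. *Take $n=k^2$ tuples of probability $1/2$, with values $B+a_i$, where $0\le a_i\le A<B/n$. For $0\le x<B$,*
$$T(kB+x)=2^{-n}\Big(\sum_{j<k}\binom nj+\#\Big\{I:|I|=k,\ \sum_{i\in I}a_i\le x\Big\}\Big).$$
*Between $\tau=kB-1$ and $\tau=kB+kA$, the tail grows by a factor of about $k$. The shape of this rise is determined by the $a_i$, which can be an arbitrarily small fraction of the values.*

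## 3. WARM-UP: SAMPLED WORLDS AND CUMULANTS

Two general methods of [3] apply to SUM. The first samples possible worlds. It needs about $1/T(\tau)$ samples to see the event at all, which is exponentially many in Example 2.1. The second keeps running sums of cumulants. It also fails.

THEOREM 3.1. *For large $N$, there are two streams of the same length at most $N$, with values in $[N]$ and all probabilities $1/2$, whose sums have the same first $k=\Omega(\sqrt{N/\log N})$ cumulants, but whose values of $T(1)$ differ by a factor of 2.*

*Proof:* We use the classical pigeonhole argument for equal power sums. The power sums of degrees $0,\dots,k$ of a subset of $[N]$ take at most $(2N)^{(k+1)(k+2)/2}$ joint values. This is less than $2^N$ for some $k=\Omega(\sqrt{N/\log N})$, so two distinct sets $A,B$ have the same power sums.

Delete their common elements, and translate both sets so that the least remaining element is 1, say in $A$. The power sums still agree. In particular, $|A|=|B|=n$ for some $n$. The $j$th cumulant of the sum is a fixed multiple of $\sum_it_i^j$, so the first $k$ cumulants agree. But $T(1)=2\cdot2^{-n}$ for $A$, and $T(1)=2^{-n}$ for $B$. ∎

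We will therefore keep power sums *locally*, for groups of nearly identical tuples. Example 2.1 shows that the meaning of "nearly" has to depend on the data.

## 4. THE pTAIL SKETCH

We use the parameters
$$\eta=\frac{\epsilon}{4L},\qquad \Gamma=3072L,\qquad d=16L,\qquad H=\Big\lceil\frac{216L}{\epsilon^2}\Big\rceil,\qquad D=7H .$$

### 4.1 Classes, Groups and Levels

Partition $[M]$ into consecutive intervals of the form $\{a,\dots,a+\lfloor\eta a\rfloor\}$. The left endpoints grow by a factor of more than $1+\eta$, so there are $O(L^2/\epsilon)$ intervals. Partition the log-odds into intervals of length $1/16$.

A *class* $c$ consists of one interval of each kind, with left endpoints $t_c$ and $u_c$. There are $O(L^3/\epsilon)$ classes, and each tuple $i$ of class $c$ satisfies
$$0\le t_i-t_c\le\eta t_c,\qquad 0\le u_i-u_c<1/16.\tag{2}$$

A *level-$\ell$ cell* is an interval $\{j2^\ell,\dots,(j+1)2^\ell-1\}$. The sketch partitions the tuples seen so far into *groups*. Each group has a class, a level $\ell$, and a size that is a power of two. All its values lie in a single level-$\ell$ cell.

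A new tuple forms a group of level 0 and size 1. We then apply the following rules, until neither applies.

* **Combine.** If two groups have the same class, level, size and cell, replace them by their union, at the same level.
* **Promote.** If $2\Gamma$ groups have the same class, level and size, and lie in distinct cells, raise the level of all $2\Gamma$ of them by one.

To merge two sketches [1], we pool their groups and apply the same rules. The batch promotion resembles the decrement step of Misra and Gries [18], applied on a dyadic hierarchy as in [19].

A promotion from level $\ell$ requires $2^\ell\le M$, so there are $O(L)$ levels. There are also $O(L)$ sizes. When no rule applies, fewer than $2\Gamma$ groups share a class, level and size. Hence the number of groups is at most a fixed $G=O(L^6/\epsilon)$. An update or merge performs $O(G)$ combinations and $O(GL)$ promotions.

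Let $U_{c,\ell}$ be the set of tuples of class $c$ whose groups have level at least $\ell$. The purpose of the rules is the following invariant.

LEMMA 4.1. *For $\ell\ge1$, the set $U_{c,\ell}$ can be partitioned into pairs $(i,j)$ with $t_i-t_j\ge\Gamma2^{\ell-2}$.*

*Proof:* Each tuple of $U_{c,\ell}$ passed from level $\ell-1$ to level $\ell$ in exactly one promotion, and levels never decrease. So $U_{c,\ell}$ is the disjoint union of the batches of those promotions.

Sort the $2\Gamma$ groups of a batch by cell. For $r\le\Gamma$, match the tuples of the $r$th group with those of the $(r+\Gamma)$th, which has the same size. At least $\Gamma-1$ cells of width $2^{\ell-1}$ lie between the two groups. ∎

The sketch does not store these pairs, nor the members of large groups. Besides its class, level, size and cell, a group stores two summaries, which we describe next.

### 4.2 Tables for Nearly Empty and Nearly Full Groups

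For a finitely supported nonnegative measure $\mu$ on the integers, let $F_\mu(x)=\mu((-\infty,x])$. We say that $\tilde\mu$ *$\alpha$-approximates* $\mu$ if $F_\mu\le F_{\tilde\mu}\le\alpha F_\mu$ everywhere.

This relation is preserved by sums of measures. Under convolution, the factors $\alpha$ multiply. By summation by parts, it also implies $\int f\,d\mu\le\int f\,d\tilde\mu\le\alpha\int f\,d\mu$ for every nonnegative nonincreasing $f$.

Put $\rho=\epsilon/(2GDL)$. To *thin* $\mu$, take its first unprocessed atom $x$, move to $x$ all later atoms $x'$ with $F_\mu(x')\le(1+\rho)F_\mu(x)$, and repeat. The result has the same total mass and $(1+\rho)$-approximates $\mu$.

For a group $g$ of size $m$, define $\mu_{g,k}(x)=\Pr[K_g=k,\ S_g=x]$. The group stores a table $\tilde\mu_{g,k}$ for each $k$ with $\min(k,m-k)\le D$. The tables of a single tuple are exact. When groups $g'$ and $g''$ are combined into $g$, we obtain $\tilde\mu_{g,k}$ by thinning
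$$\sum_j\tilde\mu_{g',j}*\tilde\mu_{g'',k-j}.$$

LEMMA 4.2. *The tables needed in this sum are available. Each table $\tilde\mu_{g,k}$ has $O(DL/\rho)$ atoms and $(1+\rho)^{2DL}$-approximates $\mu_{g,k}$.*

*Proof:* Let $m=2^s$ and $\kappa=\min(k,m-k)$. For a term of the sum, let $\kappa'$ and $\kappa''$ be the corresponding quantities for the two halves. Then $\kappa'+\kappa''\le\kappa\le D$, so both tables are stored.

We show by induction on $s$ that the approximation factor is at most $(1+\rho)^{\kappa s}$. If $\kappa=0$, there is a single atom, and thinning does nothing. Otherwise, the exponent is at most $(\kappa'+\kappa'')(s-1)+1\le\kappa s$. Finally, $\kappa s\le2DL$.

The mass of each atom is a sum of probabilities of $k$-subsets of $g$. There are at most $N^\kappa$ such subsets. Any two differ by at most $\kappa$ exchanges, so by (2) their probabilities are within a factor $e^{\kappa/16}$. The total mass is therefore at most $(2N)^D$ times the mass of the first atom. Between consecutive atoms that survive thinning, the cumulative function being thinned grows by a factor of more than $1+\rho$. This gives the bound on the number of atoms. ∎

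### 4.3 Local Power Sums

Each group also stores the exact sums $\sum_{i\in g}u_i^at_i^b$ for $a+b\le d$. These are added when groups are combined. A group of size at most $d$ stores its tuples as well.

LEMMA 4.3. *Let $z$ be complex, with real part $\theta\ge0$. Let $t_0$ be an integer such that $|z|\,|t_i-t_0|\le1/16$ for all $i\in g$. From the data stored for $g$, we can compute $\tilde Z_g(z)$ with*
$$|\tilde Z_g(z)-Z_g(z)|\le e^{-4L}Z_g(\theta).$$

*Proof:* If $g$ has size $m\le d$, we evaluate $Z_g(z)$ directly. Otherwise, put
$$y=e^{u_c-zt_0},\qquad \zeta_i=(u_i-u_c)-z(t_i-t_0).$$
Then $|\zeta_i|\le1/8$, and $Z_g(z)=\Pr[K_g=0]\prod_i(1+ye^{\zeta_i})$. The factor $\Pr[K_g=0]$ is the mass of the table for $k=0$.

*Case 1: $|1+y|\ge(1+|y|)/2$.* Let $\beta=y/(1+y)$, so $|\beta|\le2$. For $|\zeta|\le1/4$, we have $|\beta(e^\zeta-1)|<0.6$. Hence $\psi(\zeta)=\log(1+\beta(e^\zeta-1))$ is analytic on this disc and bounded by 1. By Cauchy's estimate, its Taylor polynomial $\psi_d$ of degree $d$ is within $2^{-d}$ of $\psi$ when $|\zeta|\le1/8$. Now
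$$\prod_i(1+ye^{\zeta_i})=(1+y)^m\exp\sum_i\psi(\zeta_i),$$
and the stored power sums determine $\sum_i\psi_d(\zeta_i)$. Using $\psi_d$ in place of $\psi$ causes relative error at most $2N2^{-d}\le e^{-4L}$. This suffices, since $|Z_g(z)|\le Z_g(\theta)$.

*Case 2: $|1+y|<(1+|y|)/2$.* For each $i$,
$$\frac{|1+ye^{\zeta_i}|}{1+|ye^{\zeta_i}|}\le\frac{\frac12+(e^{1/8}-1)}{e^{-1/8}}<\frac34 .$$
Thus $|Z_g(z)|\le(3/4)^dZ_g(\theta)\le e^{-4L}Z_g(\theta)$, and we return 0. ∎

## 5. ESTIMATING A TAIL

Fix an integer $0\le\tau\le NM$, since other thresholds are trivial. We first choose a tilt at which additive errors become relative errors. We then choose a level $\ell^*$. Groups above $\ell^*$ will be read from their tables, and the others from their power sums.

### 5.1 Choosing the Tilt

Let $C(\theta)=e^{\theta\tau}Z(\theta)$ be the Chernoff bound on $T(\tau)$. For probabilities $1/2$, the next lemma appears in [14]. Our proof follows [2, Lemma 2.2].

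LEMMA 5.1. *Some $\theta\in[0,L]$ satisfies $C(\theta)\le4Ne^RT(\tau)$.*

*Proof:* If $T(\tau)\ge1/2$, take $\theta=0$. Otherwise, note that at $\theta=R+\ln(4N)\le L$ we have $\sum_iy_i\le1/4$, so $P_\theta[S=0]\ge3/4$. By continuity, some smaller $\theta$ has $P_\theta[S\le\tau]=1/2$.

Let $\pi_i=P_\theta[\tau-t_i<S-t_iX_i\le\tau]$. The Efron–Stein inequality, applied to the indicator of $S\le\tau$, gives $1/4\le\sum_iq_i(1-q_i)\pi_i$. Choose $i$ whose term is at least $1/(4N)$. Since $q_i\le e^{R-\theta t_i}$,
$$\frac{T(\tau)}{C(\theta)}=\mathsf E_\theta\big[e^{\theta(S-\tau)}\mathbf 1_{S\le\tau}\big]\ge(1-q_i)\pi_ie^{-\theta t_i}\ge\frac{e^{-R}}{4N}.\qquad∎$$

Call a class $c$ *frozen* at $\theta$ if $\theta t_c>4L$. Its tuples have $y_i\le e^{R-4L}\le e^{-3L}/N$. Put $y_c=e^{u_c-\theta t_c}$. If $c$ is not frozen, then (2) gives, for all its tuples $i$ and $j$,
$$\theta(t_i-t_c)\le\epsilon,\qquad\theta|t_i-t_j|\le\epsilon,\qquad e^{-1/8}\le y_i/y_c\le e^{1/8}.\tag{3}$$

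We can now estimate $Z(\theta)=\prod_gZ_g(\theta)$ within a factor 1.1, for any $\theta\ge0$. For a group in a frozen class, use $\Pr[K_g=0]$. For any other group, use Lemma 4.3 with $t_0=t_c$.

Among the multiples of $1/(NM)$ in $[0,L]$, choose the $\theta$ that minimizes the estimate of $C(\theta)$. Since $|\tau-S|\le NM$, the function $C$ changes by at most a factor $e$ over one grid step. By Lemma 5.1, the chosen tilt satisfies
$$C(\theta)\le14Ne^RT(\tau)\le\epsilon e^LT(\tau).\tag{4}$$
This $\theta$ is fixed for the rest of the section.

### 5.2 Choosing the Resolution

Let $a_c=\min(y_c,1/y_c)$. Call a level $\ell\ge1$ *busy* if $a_c|U_{c,\ell}|\ge H$ for some class $c$. Such a class cannot be frozen. Let $\ell^*$ be the largest busy level, or 0 if there is none. A group is *high* if its level exceeds $\ell^*$, and *low* otherwise.

Let $\mathcal E$ be the event that $\min(K_g,|g|-K_g)\le D$ for every high group $g$. On this event, the tables cover all high groups.

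LEMMA 5.2. $\Pr[\text{not }\mathcal E\text{ and }S\le\tau]\le\epsilon T(\tau)$.

*Proof:* Let $g$ be a high group of class $c$. Its level is not busy, so $a_c|g|<H$.

If $c$ is frozen, or if $y_c\le1$, then $\mathsf E_\theta[K_g]\le\sum_{i\in g}y_i\le e^{1/8}H$. Otherwise, $\mathsf E_\theta[|g|-K_g]\le\sum_{i\in g}1/y_i\le e^{1/8}H$. In both cases, $D$ is at least $2e$ times the mean. So the corresponding count exceeds $D$ with $P_\theta$-probability at most $2^{-D}$.

Hence $P_\theta[\text{not }\mathcal E]\le N2^{-D}\le e^{-L}$. Now apply (1) and (4). ∎

The low groups are known only at resolution about $2^{\ell^*}$. The next lemma shows that this resolution suffices, however deep $\tau$ lies in the tail. It is a relative-error anti-concentration bound, in the spirit of the local Chernoff inequalities of [16]. Here the smoothness comes from *differences* between values, rather than from the values themselves. Exchanges within pairs are used for a different purpose in [13].

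LEMMA 5.3. *Suppose that $\ell^*\ge1$, and let $\gamma=\Gamma2^{\ell^*-2}$. Then $\gamma\le M$, $\theta\gamma\le\epsilon$, and*
$$T(\tau+\gamma)\le(1+4\epsilon)\,T(\tau).$$

*Proof:* Let $c$ be a class that makes $\ell^*$ busy. By Lemma 4.1, $U_{c,\ell^*}$ splits into pairs $(i,j)$ with $t_i-t_j\ge\gamma$. This gives $\gamma\le M$ and, by (3), $\theta\gamma\le\epsilon$. Summing over these pairs, define
$$V=\sum X_i(1-X_j),\qquad V'=\sum\frac{\lambda_i}{\lambda_j}X_j(1-X_i).$$

Consider a world with $X_i=1$, $X_j=0$ and $S\le\tau+\gamma$. Exchanging $i$ for $j$ gives a world with $S\le\tau$, whose probability is $\lambda_j/\lambda_i$ times as large. For each pair, this map is injective. Therefore
$$\mathsf E[V\mathbf 1_{S\le\tau+\gamma}]\le\mathsf E[V'\mathbf 1_{S\le\tau}].\tag{5}$$

We show that $V$ and $V'$ are nearly the same constant under $P_\theta$. By (3),
$$v:=\mathsf E_\theta[V]=\sum\frac{y_i}{(1+y_i)(1+y_j)}\ge\frac{|U_{c,\ell^*}|}{2}\cdot\frac{e^{-3/8}a_c}{4}\ge\frac H{12}.$$
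Since $(\lambda_i/\lambda_j)y_j=y_ie^{\theta(t_i-t_j)}$, we also have $\mathsf E_\theta[V']\le e^\epsilon v$.

The pairs are disjoint, so each of $V$ and $V'$ is a sum of independent terms in $[0,2]$. By Chernoff bounds, each of the events
$$V<(1-\epsilon)v\qquad\text{and}\qquad V'>(1+\epsilon)e^\epsilon v$$
has $P_\theta$-probability at most $e^{-\epsilon^2v/6}\le e^{-3L}$. Using (1) for these two events, and $V'\le N$, we obtain from (5) that
$$(1-\epsilon)v\big(T(\tau+\gamma)-e^{\epsilon-3L}C(\theta)\big)\le(1+\epsilon)e^\epsilon v\,T(\tau)+Ne^{-3L}C(\theta).$$
Divide by $(1-\epsilon)v$, and use $v\ge1$ and (4). This gives
$$\frac{T(\tau+\gamma)}{T(\tau)}\le\frac{(1+\epsilon)e^\epsilon}{1-\epsilon}+(2N+2)\epsilon e^{-2L}\le1+4\epsilon.\qquad∎$$

### 5.3 The Estimator

We use the slack $\gamma$ to add noise that suppresses high frequencies.

* If $\ell^*\ge1$, let $h=2^{\ell^*+8}$, and let $Y$ be a sum of $3L$ independent uniform variables on $\{0,\dots,h-1\}$. Then $0\le Y\le3Lh=\gamma$.
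* If $\ell^*=0$, let $Y=0$ and $\gamma=0$.

The variable $Y$ is independent of the stream. It is never sampled, since we use only its transform.

For a high group $g$, let $\tilde\mu_g$ be the sum of its tables. For a measure $\mu$, write $\mu[z]=\sum_x\mu(x)e^{-zx}$. The estimator is given in Figure 1.

> **procedure** pTailEstimate(sketch, $\tau$)
> 1. Choose $\theta$ and $\ell^*$ as in Sections 5.1 and 5.2.
> 2. Set $J:=2NM+1$ and $A:=0$.
> 3. **for** $j=-NM$ **to** $NM$ **do**
> 4. &emsp; $\xi:=2\pi j/J$; $\ z:=\theta+\xi\sqrt{-1}$
> 5. &emsp; **if** $\ell^*\ge1$ and $|\xi|>10/h$ **then** $B:=0$
> 6. &emsp; **else** $B:=\mathsf E[e^{zY}]\cdot\prod_{g\text{ low}}\tilde Z_g(z)\cdot\prod_{g\text{ high}}\tilde\mu_g[z]$
> 7. &emsp; $A:=A+B\sum_{x=-\gamma}^{\tau}e^{zx}$
> 8. **return** the real part of $A/J$
>
> **Figure 1: Estimating $T(\tau)$.** In line 6, Lemma 4.3 is applied with $t_0$ equal to the left endpoint of the group's cell.

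THEOREM 5.4. *Consider streams of at most $N$ independent tuples, with values in $[M]$ and log-odds in $[-R,R]$. The pTail sketch is deterministic and mergeable, and has $O(L^{18}/\epsilon^9)$ bits. For every $\tau$, it yields $\Pr[S\le\tau]$ within a factor $1\pm10\epsilon$. Updates and merges take $\mathrm{poly}(L/\epsilon)$ time, and a query takes $NM\cdot\mathrm{poly}(L/\epsilon)$ time. All operations use $\mathrm{poly}(L/\epsilon)$ space.*

*Proof:* Let $\nu$ be the convolution of the law of $-Y$, the laws of $S_g$ for low $g$, and the measures $\tilde\mu_g$ for high $g$. We show that $F_\nu(\tau)$ is close to $T(\tau)$, and then that the output is close to $F_\nu(\tau)$.

*The measure $\nu$.* With exact tables, $F_\nu(\tau)$ would equal $\Pr[\mathcal E\text{ and }S-Y\le\tau]$. By Lemma 5.2, this is at least $(1-\epsilon)T(\tau)$. It is at most $T(\tau+\gamma)\le(1+4\epsilon)T(\tau)$, by Lemma 5.3, or trivially if $\ell^*=0$. By Lemma 4.2, the stored tables increase it by a factor of at most $(1+\rho)^{2GDL}\le e^\epsilon$. Thus
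$$(1-\epsilon)T(\tau)\le F_\nu(\tau)\le(1+4\epsilon)e^\epsilon T(\tau).\tag{6}$$
Since $e^{-\theta x}$ is nonincreasing in $x$, the same lemma shows that, for $z$ with real part $\theta$,
$$\prod_{g\text{ high}}|\tilde\mu_g[z]|\le e^\epsilon\prod_{g\text{ high}}Z_g(\theta).\tag{7}$$

*Inversion.* The measure $\nu$ is supported on $\{-\gamma,\dots,NM\}$, which has at most $J$ points. Let $z_j$ be the value of $z$ in iteration $j$. Discrete Fourier inversion gives
$$F_\nu(\tau)=\frac1J\sum_j\nu[z_j]\sum_{x=-\gamma}^\tau e^{z_jx},$$
and the inner sum has modulus at most $Je^{\theta\tau}$. We claim that in every iteration,
$$|B-\nu[z]|\le2e^{-3L}Z(\theta).\tag{8}$$

Suppose first that line 5 applies. We have $|e^z-1|\ge2|\sin(\xi/2)|\ge2|\xi|/\pi$ and $\theta h\le\epsilon$. Hence
$$|\mathsf E[e^{zY}]|=\left|\frac{e^{zh}-1}{h(e^z-1)}\right|^{3L}\le\left(\frac{(1+e^\epsilon)\pi}{20}\right)^{3L}\le e^{-3L}.$$
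Together with (7), this proves (8).

Suppose now that line 6 applies. If $\ell^*=0$, every low group has $t_i=t_0$. Otherwise,
$$|z|\,|t_i-t_0|\le(\theta+10/h)2^{\ell^*}\le(\epsilon+10)/256<1/16.$$
So Lemma 4.3 applies to every low group. The product over the low groups has error at most
$$\big((1+e^{-4L})^N-1\big)\prod_{g\text{ low}}Z_g(\theta)\le e^{-3L}\prod_{g\text{ low}}Z_g(\theta).$$
Since $|\mathsf E[e^{zY}]|\le e^{\theta\gamma}\le e^\epsilon$, inequality (7) again proves (8).

By (8) and (4), the output differs from $F_\nu(\tau)$ by at most $2Je^{-3L}C(\theta)\le\epsilon T(\tau)$. We combine this with (6), the initial rounding of the $u_i$, and a further $\epsilon T(\tau)$ for finite precision. The total relative error is below $10\epsilon$.

*Precision.* Floating-point numbers with $O(L)$ bits suffice, for the following reasons.

* Table masses are formed by adding and multiplying positive numbers. There are at most $N\cdot\mathrm{poly}(L/\epsilon)=e^{O(L)}$ such operations on any group's history, so their accumulated relative error can be made $e^{-5L}$.
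* The power sums are stored and recentred exactly. The Taylor coefficients and exponents used in a query have magnitude $e^{O(L)}$. So does $1/(e^z-1)$ in the closed forms of the geometric sums, when $z\ne0$.
* Each term of $A$ has modulus $O(JC(\theta))$, and is needed only to additive error $e^{-3L}C(\theta)$.
* The constants in the test for a busy level, and in the case distinction of Lemma 4.3, tolerate a relative error of $10^{-3}$.

*Resources.* There are $G=O(L^6/\epsilon)$ groups. Each has $O(D)=O(L/\epsilon^2)$ tables, and each table has $O(DL/\rho)=O(L^{10}/\epsilon^6)$ atoms of $O(L)$ bits. The power sums add only $O(L^4)$ bits per group. This gives the stated size. Updates and merges apply $O(GL)$ rules, each in $\mathrm{poly}(L/\epsilon)$ time. A query scans $O(LNM)$ tilts and $J$ frequencies, and keeps only a running minimum and a running sum. ∎

EXAMPLE 5.5. *In Example 2.1, suppose that all $a_i=0$. Then $T$ jumps by a factor of about $k$ at $\tau=kB$, and smoothing would be fatal. But all values lie in one cell, so nothing is promoted, $\ell^*=0$, and no noise is added. If instead the $a_i$ are widely scattered, promotions discard their low-order bits. The promoted batches then supply exactly the pairs that Lemma 5.3 needs.*

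## 6. OTHER TAILS AND AGGREGATES

We now rescale $\epsilon$ by a factor of 10.

COROLLARY 6.1. *Suppose that the values are integers in $[-M,M]$, and that each tuple has either $p_i\in\{0,1\}$ or log-odds in $[-R,R]$. Within the bounds of Theorem 5.4, both $\Pr[S\le\tau]$ and $\Pr[S\ge\tau]$ can be approximated within a factor $1\pm\epsilon$, for all $\tau$.*

*Proof:* Discard tuples with $t_i=0$ or $p_i=0$, and add the values of certain tuples to an exact offset. For $t_i<0$, write $t_iX_i=t_i+|t_i|(1-X_i)$. This changes the offset and negates $u_i$. For the upper tail, keep a second sketch for $-S$. ∎

The corollary covers $F_1$ and fixed range counts. It covers the event $\mathrm{AVERAGE}>a$, for an integer $a\in[-M,M]$ fixed in advance, by using the values $t_i-a$. It also covers the size of the join with a fixed deterministic relation, if each tuple's number of matches is at most $M$ and can be looked up on arrival.

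COROLLARY 6.2. *For a stream of at most $N$ weights in $[M]$, a deterministic one-pass algorithm with $\mathrm{poly}(\log N,\log M,1/\epsilon)$ bits of space approximates the number of subsets of weight at most $\tau$ within a factor $1\pm\epsilon$. The capacity $\tau$ may be given after the stream.*

*Proof:* Give every tuple probability $1/2$. For a stream of length $n$, the count is $2^nT(\tau)$. ∎

COROLLARY 6.3. *For values in $[M]$, the sketch of Corollary 6.1 yields $\mathsf E[\varphi(S)]$ within a factor $1\pm\epsilon$, using $O(NM)$ queries, for every nonnegative monotone function $\varphi$.*

*Proof:* If $\varphi$ is nondecreasing, then
$$\mathsf E[\varphi(S)]=\varphi(0)+\sum_{x=1}^{NM}(\varphi(x)-\varphi(x-1))\Pr[S\ge x],$$
and all the coefficients are nonnegative. The nonincreasing case is symmetric. ∎

Thus one sketch gives $\mathsf E[S^k]$ for every $k$, and the expected overshoot $\mathsf E[\max(S-\tau,0)]$ for every $\tau$.

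## 7. LOWER BOUNDS

We finally show that the dependence on $R$ and $1/\epsilon$ must be polynomial, and that several nearby queries have no small sketch.

THEOREM 7.1. *Consider randomized one-pass algorithms that answer a query, given after the stream, correctly with probability at least $2/3$.*

1. *If $R\ge\ln(1/\epsilon)$, approximating $\Pr[S\le\tau]$ within a factor $1\pm\epsilon$ needs $\Omega(\min\{N,M,R/\epsilon\})$ bits.*
2. *If $M\ge4N$, then even when all probabilities are $1/2$, approximating any one of the following within any finite factor needs $\Omega(N)$ bits:*
$$\Pr[S=\tau],\qquad\Pr[S\le\tau\text{ and }F_1\ge k],\qquad\Pr[F_0\ge\tau],\qquad\Pr[F_2\ge\tau].$$

*Here $F_0$ is the number of distinct values in a world, and $F_2$ is its self-join size.*

*Proof:* We reduce from INDEX. Alice holds $x\in\{0,1\}^n$ and sends one message to Bob, who must output $x_j$ for an index $j$ that only he knows. This needs $\Omega(n)$ bits [17].

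For part 1, let $\delta=3\epsilon$ and $n=\lfloor\min\{N,M/4,R/\delta\}\rfloor$. Alice's $i$th tuple has value $2n+2i-x_i$ and odds $\delta(1+\delta)^{i-1}$, so its log-odds lie in $[-R,R]$. Any two values sum to more than $4n$. Hence
$$T(2n+2j-1)=T(0)\,(1+\delta)^{j-1+x_j},$$
where $T(0)$ does not depend on $x$. Since $(1+\delta)(1-\epsilon)\ge1+1.9\epsilon$, Bob recovers $x_j$. The margin allows the probabilities to be rounded to $O(L)$ bits.

For part 2, take $n=\lfloor N/2\rfloor$. It suffices to distinguish zero probability from positive probability.

* With the same values as above, $\Pr[S=2n+2j-1]>0$ if and only if $x_j=1$.
* For the joint tail, Alice inserts both $3i-x_i$ and $3i+x_i$, for each $i$. The smallest $2j-1$ values sum to $\sum_{i<j}6i+3j-x_j$. Bob queries $k=2j-1$ and $\tau=\sum_{i<j}6i+3j-1$. The probability is positive if and only if $x_j=1$.
* For $F_0$ and $F_2$, Alice inserts $2i-x_i$ for each $i$, and Bob appends $2j-1$. Then $\Pr[F_0\ge n+1]>0$ if and only if $x_j=0$, and $\Pr[F_2\ge n+2]>0$ if and only if $x_j=1$. ∎

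We leave open the optimal exponents in Theorem 5.4, whether queries can be answered in $\mathrm{poly}(L/\epsilon)$ time, and whether the theorem extends to tuples that carry a distribution over many values.
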